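\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\supp}{supp}
\newcommand{\xf}{x^{\mathrm{feas}}}
\newcommand{\eps}{\epsilon}

\title{\textbf{Cardinality Constrained Mean-Variance Portfolios:\\ The Optimal Cost of an Exact Local Minimizer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local methods for choosing a mean-variance portfolio of at most $k$ out of $n$ assets are usually justified by limit theorems. We determine how much of the covariance matrix is needed to compute a local minimizer exactly: for $k\ge 8$, the answer is $\Theta(\min\{k^2n,n^2\})$ entries. The upper bound comes from a randomized working set algorithm that is correct for every positive semidefinite covariance matrix. On $L$-bit data it takes $O(k^2n)+(kL)^{O(1)}$ expected arithmetic operations, which is sublinear in the size of the input when $k$ and $L$ are fixed. For positive definite covariance matrices, and for singular ones with generic returns, its output is also at least as good as any feasible portfolio supplied to it. The lower bound holds for every randomized algorithm, even if a local minimizer of any quality is accepted. These results replace the convergence theorem of Mousavi and Michailidis for penalty decomposition, whose claim of local minimality we show to fail on an instance with three assets.
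\end{abstract}

\section{Introduction}
A long-only investor who limits the number of positions faces the cardinality-constrained mean-variance (CCMV) problem
\begin{equation}\label{P}
\min_{x\in\mathbb R^n}\ f(x):=x^TAx-\tau\mu^Tx\qquad\text{subject to}\qquad e^Tx=1,\quad x\ge0,\quad \|x\|_0\le k .
\end{equation}
The data are a covariance matrix $A\succeq0$, expected returns $\mu$, a risk tolerance $\tau>0$ and a limit $k\in[n]$. Since global solution by mixed-integer programming \cite{Bienstock} is expensive, large instances are often left to local methods. This paper asks what it costs to find a local minimizer of (\ref{P}).

Mousavi and Michailidis \cite{MM} adapted the penalty decomposition method of Lu and Zhang \cite{LZ} to (\ref{P}). Their main result, Theorem 2.2, states that the resulting algorithm, CCMV-PD, has a subsequence converging to a local minimizer. Inexact variants of penalty decomposition are analyzed in \cite{LLS,KL}. More recently, a safeguarded variant \cite{MKBK} was shown to have basic feasible accumulation points and to reach a residual $\eps$ in $O(\eps^{-2})$ iterations. For (\ref{P}), basic feasibility is the same as local minimality. A similar guarantee on limit points is proved in \cite{BM} for box constraints. The basic feasible search of Beck and Hallak \cite{BH} does stop at a local minimizer, because it never repeats a support, but this argument gives only an exponential bound. The closely related method of Wolfe \cite{Wolfe} can take exponential time \cite{DHR} and can simulate the simplex method \cite{DM}.

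For convex problems whose solutions are determined by few constraints, Clarkson's sampling algorithms \cite{Clarkson} run in time linear in the number of constraints; see also \cite{GW,BG}. Their analysis requires the sampled subproblems to have small bases. That requirement fails here, since the convex relaxation of (\ref{P}) and its restrictions may hold every available asset.

We give a working set algorithm (CCMV-WS) that returns an exact local minimizer after reading $O(\min\{k^2n,n^2\})$ entries of $A$ in expectation (Theorem \ref{thm:upper}). It needs no constraint qualification, strict complementarity or bound on the condition number. We then prove that every algorithm needs $\Omega(\min\{k^2n,n^2\})$ entries (Theorem \ref{thm:lower}). The two bounds agree up to an absolute constant for all $8\le k\le n$. Thus a vanishing fraction of $A$ suffices in the worst case exactly when $k=o(\sqrt n)$.

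The loop of CCMV-WS, which draws one sample and repeatedly adds all violators, is the variant of Clarkson's algorithm studied in \cite{GW,BG}. We analyze it with the block argument for stable compression schemes in \cite{BHMZ}. What is new is a bound on the cost of a local minimizer that holds however dense the relaxations are, together with the matching lower bound.

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones and $e_j$ for the unit vectors. A portfolio $x$ \emph{holds} the assets in $\supp x=\{i\mid x_i\ne0\}$. For nonempty $U\subseteq[n]$, let $\Delta_U=\{x\ge0\mid e^Tx=1,\ \supp x\subseteq U\}$. Problem (\ref{P}) \emph{restricted to $U$} has the extra constraint $x\in\Delta_U$. The bracket $[\![\,\cdot\,]\!]$ equals $1$ if its condition holds and $0$ otherwise. Algorithms are given $k$, $\tau$ and $\mu$, and they read entries of $A$ on request. We count the distinct entries read. An arithmetic operation, a comparison and a uniform draw of an index each count as one operation.

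\section{A Working Set Algorithm for CCMV and Its Convergence}
We first describe the algorithm, then bound its cost, and finally compare it with CCMV-PD. All proofs are in the Appendix.

\subsection{CCMV-WS Algorithm}
The \emph{violators} of a portfolio $x\in\Delta_{[n]}$ are the assets in
\[
V(x):=\{j\in[n]\mid \nabla_jf(x)<\nabla f(x)^Tx\}.
\]
Computing this set requires only the columns of $A$ indexed by $\supp x$. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $U\subseteq[n]$ be nonempty and $x\in\Delta_U$.
\begin{itemize}
\item[(i)] The point $x$ minimizes $f$ on $\Delta_U$ if and only if $V(x)\cap U=\emptyset$. If $z\in\Delta_{[n]}$ and $f(z)<f(x)$, then $z$ holds an asset of $V(x)$.
\item[(ii)] Two minimizers of $f$ on $\Delta_U$ differ by a vector in $\ker A$ and have the same set of violators, which we denote by $V_U$.
\item[(iii)] The point $x$ is a local minimizer of (\ref{P}) restricted to $U$ if and only if either $\|x\|_0=k$ and $x$ minimizes $f$ on $\Delta_{\supp x}$, or $\|x\|_0<k$ and $x$ minimizes $f$ on $\Delta_U$.
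\end{itemize}
\end{lemma}

By (iii), a local minimizer of a restricted problem that holds $k$ assets is already a local minimizer of (\ref{P}). One that holds fewer is a sparse solution of a convex problem, and its violators are cheap to find. CCMV-WS exploits this alternative.

The minimizers of $f$ on $\Delta_U$ form a polytope. Let $x^U$ be a vertex of it, chosen by a fixed rule that uses only the data indexed by $U$. For rational data, an exact minimizer of a convex quadratic function on a polytope can be computed in polynomial time \cite{KTK}, and linear programming then gives a vertex.

\begin{definition}
An instance of (\ref{P}) is \emph{regular} if $f$ has a unique minimizer on every $\Delta_U$.
\end{definition}

\begin{lemma}\label{lem:regular}
An instance is regular if $A\succ0$. For each $A\succeq0$, it is regular for all $\mu$ outside a finite union of proper subspaces. In every instance, $f$ has a unique minimizer on $\Delta_U$ whenever $U\subseteq\supp x^W$ for some $W$.
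\end{lemma}

Fix a feasible portfolio $\xf$, for example a single asset, and put $F=\supp\xf$. We need a subroutine for small restricted problems. Any exact local solver would serve for the bound on entries. For the bound on operations we use the elementary bisection in Algorithm \ref{alg:bis}, which resembles the extraction of minimal conflicts in \cite{Junker}.

\begin{algorithm}[H]
\caption{Bisection for Solving (\ref{P}) Restricted to $W$}\label{alg:bis}
\begin{algorithmic}[1]
\STATE Input: $W\supseteq F$.
\STATE If $\|x^W\|_0\le k$, return $x^W$. Otherwise choose $i\in\supp x^W$.
\FOR{$(I,U)=(F,W)$, and then $(I,U)=(\{i\},\supp x^W)$}
\FOR{$r=1,\dots,k+1$}
\WHILE{$|U\setminus I|>1$}
\STATE Choose $I\subset M\subset U$ with $|M\setminus I|=\lfloor|U\setminus I|/2\rfloor$.
\STATE If $\|x^M\|_0>k$, set $U\leftarrow M$. Otherwise set $I\leftarrow M$.
\ENDWHILE
\STATE If $\|x^I\|_0=k$, return $x^I$. Otherwise set $I\leftarrow\supp x^I\cup(U\setminus I)$.
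\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The main algorithm calls itself on a random working set, to which it adds violators. It draws a new sample if too many have been added.

\begin{algorithm}[H]
\caption{CCMV-WS Algorithm for Solving (\ref{P}) Restricted to $N$}\label{alg:ws}
\begin{algorithmic}[1]
\STATE Inputs: $N\supseteq F$ and an integer depth $h\ge0$.
\STATE If $h=0$ or $|N|\le k^2$, return the output of Algorithm \ref{alg:bis} on $N$.
\LOOP
\STATE Draw $2k^2\lceil3\sqrt{|N|}/k\rceil$ indices from $N$, independently and uniformly. Let $R$ be the set of indices drawn, and set $G=\emptyset$.
\WHILE{$|G|\le k\sqrt{|N|}$}
\STATE Let $x$ be the output of Algorithm \ref{alg:ws} on $F\cup R\cup G$ with depth $h-1$.
\STATE If $\|x\|_0=k$, return $x$.
\STATE Compute $V(x)\cap N$. If it is empty, return $x$. Otherwise add it to $G$.
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

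\subsection{Convergence Analysis of CCMV-WS Algorithm}
We begin with the subroutine.

\begin{lemma}\label{lem:bis}
Algorithm \ref{alg:bis} solves $O(1+k\log|W|)$ convex problems on subsets of $W$ and returns a local minimizer $x$ of (\ref{P}) restricted to $W$. If the instance is regular, then $f(x)\le f(x^F)$.
\end{lemma}

Call one execution of steps 4--9 of Algorithm \ref{alg:ws} a \emph{trial}. A trial \emph{fails} if it ends without returning a portfolio. The next lemma is the key to the upper bound.

\begin{lemma}\label{lem:trial}
Suppose that $|N|>k^2$ and that every call in step 6 returns a local minimizer of (\ref{P}) restricted to its working set $F\cup R\cup G$. Then the following hold for each trial.
\begin{itemize}
\item[(i)] Step 6 is executed at most $k+1$ times, and step 8 at most $k$ times.
\item[(ii)] The working sets are nested and have at most $10k\sqrt{|N|}$ elements.
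\item[(iii)] The trial fails with probability at most $5^{-k^2}$, whatever happened before it.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $A\succeq0$, $k\in[n]$ and $h\ge1$. Algorithm \ref{alg:ws} with $N=[n]$ stops with probability one, and its output $x^*$ and its cost satisfy the following.
\begin{itemize}
\item[(i)] The point $x^*$ is always a local minimizer of (\ref{P}).
\item[(ii)] The expected number of entries of $A$ read is at most $\min\{127k^2n,\,n^2\}$.
\item[(iii)] Suppose that $\tau$ and all entries of $A$ and $\mu$ are rationals of at most $L\ge2$ bits. For a suitable absolute constant $h$, the expected number of operations is $O(k^2n)+(kL)^{O(1)}$, and all numbers have polynomial length.
\item[(iv)] If the instance is regular, then $f(x^*)\le f(x^F)\le f(\xf)$.
\end{itemize}
\end{theorem}

Regularity enters only through Lemma \ref{lem:bis}. If Algorithm \ref{alg:bis} is replaced by exhaustive search for a global minimizer of the restricted problem, then (i), (ii) and the inequality in (iv) hold for every instance, but (iii) is lost.

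\subsection{A Comparison to CCMV-PD}
CCMV-PD \cite{MM} works with $q_\rho(x,y)=f(x)+\rho\|x-y\|_2^2$. Its inner loop minimizes $q_\rho$ alternately over $\{x\mid e^Tx=1\}$ and over $\{y\ge0\mid\|y\|_0\le k\}$. Its outer loop multiplies $\rho$ by $\zeta>1$. It keeps the current $y$ unless $\min_{e^Tx=1}q_\rho(x,y)$ exceeds a fixed level $\Upsilon\ge f(\xf)$ for the new $\rho$. As in the analysis in \cite{MM}, we let each inner loop run to its limit and the outer loop run forever.

The corresponding theorem of Lu and Zhang \cite{LZ} concludes local minimality only for a limit with exactly $k$ nonzero entries. Their stationarity condition is known to be weaker than basic feasibility at sparser points \cite{LLS}. Theorem 2.2(ii) of \cite{MM} omits the hypothesis on the limit, and it does not hold without it.

\begin{proposition}\label{prop:pd}
Let $n=3$, $k=2$ and
\[
f(x)=(e^Tx)^2+(x_2-2x_3)^2+x_3^2-2x_3,
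\]
so that $A\succ0$. Start CCMV-PD at $y=(2/5,2/5,0)$ with $\xf=e_3$, any $\rho\ge\lambda_{\max}(A)+1$ and any $\zeta\in(1,10]$. Its outer iterates converge to $e_1$, which is not a local minimizer of (\ref{P}).
\end{proposition}

Theorem \ref{thm:upper} differs from the result of \cite{MM} in three ways.
\begin{itemize}
\item[(i)] It yields a local minimizer in every case, including the degenerate one above and the case of singular $A$.
\item[(ii)] It reaches that point after an explicitly bounded amount of work. For fixed $k$ and $L$ the work is $O(n)$, whereas a single step of CCMV-PD uses all $n^2$ entries of $A$.
\item[(iii)] On regular instances it preserves the progress made by other methods. Suppose that a subsequence of the $y$-iterates of CCMV-PD converges to a feasible $\bar x$. Its late members have supports containing $\supp\bar x$. Taking such a support as $F$ gives a local minimizer with $f(x^*)\le f(\bar x)$.
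\end{itemize}

\section{A Matching Lower Bound}
A portfolio with fewer than $k$ assets can be checked for local minimality from $kn$ entries. We show that finding one can cost a factor of order $k$ more.

\begin{theorem}\label{thm:lower}
Let $8\le k\le n$. There is a finite family of instances of (\ref{P}) with $A\succ0$, rational data of polynomial length, and a common $\tau$, $\mu$ and diagonal of $A$, that has the following property. Every randomized algorithm that returns a local minimizer with probability at least $2/3$ on each member reads, on some member, at least
\[
2^{-14}\min\{k^2n,\,n^2\}
\]
entries of $A$ in expectation.
\end{theorem}

The bound also applies to any stronger solution concept that implies local minimality. To define the family, put
\[
d=\min\{\lfloor k/4\rfloor,\lfloor\sqrt{n/2}\rfloor\}\ge2,
\]
\[
\theta=\frac1{4d},\qquad \eps=\frac1{30d^3},\qquad \nu=1+\eps^{d+1},\qquad \eta=\eps^{3d},\qquad \Lambda=\frac2\eta .
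\]
Split the assets into a \emph{pool} $P=\{1,\dots,n-d^2\}$ and \emph{groups} $H_1,\dots,H_d$ of $d$ assets each. A member of the family is specified by \emph{hidden pairs} $(j_t,a_t)\in H_t\times P$ for $t=1,\dots,d-1$, where the \emph{partners} $a_t$ are distinct. The group $H_d$ has no hidden pair. Rescale the weights by
\[
z_i=\eps^tx_i\quad(i\in H_t),\qquad z_a=\Lambda^ax_a\quad(a\in P),
\]
and write
\[
s_t=\sum_{i\in H_t}z_i,\qquad Z=\sum_{a\in P}z_a,\qquad r_t=\theta\eps^t-s_t+s_{t+1}\quad(1\le t\le d),
\]
with $s_{d+1}=0$ and $r_0=0$. Up to an additive constant, and with $\tau=1$, the objective is
\begin{equation}\label{hard}
f(x)=\sum_{t=1}^dr_t^2+\|z\|_2^2+\eta Z^2-2\nu\sum_{t=1}^{d-1}z_{j_t}z_{a_t}.
\end{equation}
The $t$-th hidden pair affects only the entry $A_{j_ta_t}$ and its transpose. It is the only nonzero entry in the block $H_t\times P$.

The construction works as follows. If both assets of the $t$-th pair are available, they hedge each other and displace the rest of $H_t$. The first group whose pair is incomplete leaves a positive residual $r_t$. This residual shuts out all later groups except the last one available, which absorbs the budget. The term $\eta Z^2$ and the scales $\Lambda^a$ prevent diversification within the pool. Hence no restricted optimum ever holds $k$ assets.

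\begin{lemma}\label{lem:hard}
Every member of the family has the following properties.
\begin{itemize}
\item[(i)] $A\succ0$.
\item[(ii)] $\|x^U\|_0\le4d-1<k$ for every nonempty $U\subseteq[n]$.
\item[(iii)] At $x^{[n]}$, the only asset of $H_t$ held is $j_t$ for each $t<d$, and the partners are exactly the assets $a\in P$ with $z_a>\eta$.
\end{itemize}
\end{lemma}

By Lemma \ref{lem:basic}(iii), the only local minimizer is therefore $x^{[n]}$. Computing it requires finding one entry in each of $d-1$ disjoint blocks of size about $dn$. Since $x^{[n]}$ also solves the convex relaxation, the bound holds even for the convex long-only problem under the promise that all restricted optima hold fewer than $k$ assets.

\section{Conclusion}
For $k\ge8$, the randomized cost of an exact local minimizer of (\ref{P}) is $\Theta(\min\{k^2n,n^2\})$ covariance entries. CCMV-WS attains this bound for every $A\succeq0$, and its operation count matches it up to an additive term that does not depend on $n$.

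The results have limits. They concern local optimality only. The constants have not been optimized, and we report no numerical experiments. The hard instances are badly conditioned, and the lower bound is for access to individual entries, so well-conditioned instances and factor models may be easier. We have not determined the optimal cost for deterministic algorithms. We also leave open whether parts (iii) and (iv) of Theorem \ref{thm:upper} can hold together on instances that are not regular.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
(i) If $j\in V(x)$, then $f(x+t(e_j-x))<f(x)$ for small $t>0$. If $z\in\Delta_{[n]}$ holds no asset of $V(x)$, then $\nabla f(x)^T(z-x)\ge0$, so $f(z)\ge f(x)$ by convexity. These two observations give both claims.

(ii) The function $f$ is constant on the segment between two minimizers $x,x'$. Hence $(x'-x)^TA(x'-x)=0$ and $\nabla f(x)^T(x'-x)=0$. The first equality gives $A(x'-x)=0$, so the two gradients agree. The second then gives $V(x)=V(x')$.

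(iii) If $\|x\|_0=k$, the feasible points near $x$ are exactly the points of $\Delta_{\supp x}$ near $x$, and the claim follows from convexity. If $\|x\|_0<k$, the points $x+t(e_j-x)$ with $j\in U$ and $0\le t\le1$ are feasible. A local minimizer thus has no violator in $U$, and it minimizes $f$ on $\Delta_U$ by (i). The converse is immediate.
\end{proof}

\subsection{Proof of Lemma \ref{lem:regular}}
\begin{proof}
Let $K_T=\{v\mid\supp v\subseteq T,\ e^Tv=0,\ Av=0\}$. Suppose that $x$ minimizes $f$ on some $\Delta_W$ and that $v\in K_{\supp x}$. For small $|t|$ we have $x+tv\in\Delta_W$ and $f(x+tv)=f(x)-t\tau\mu^Tv$. Hence $\mu^Tv=0$, and these points are minimizers too.

If there are two distinct minimizers on a simplex, let $T$ be the support of their midpoint. Then $K_T\ne\{0\}$ by Lemma \ref{lem:basic}(ii), and $\mu\in K_T^\perp$. There are finitely many $T$, and $K_T=\{0\}$ if $A\succ0$. This proves the first two claims.

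Since $x^W$ is a vertex of the optimal set, the first paragraph gives $K_{\supp x^W}=\{0\}$. The last claim now follows from Lemma \ref{lem:basic}(ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:bis}}
\begin{proof}
The count of convex problems is immediate. A point returned in step 2 or step 9 is a local minimizer by Lemma \ref{lem:basic}(iii). In step 2 it also satisfies $f(x)\le f(x^F)$.

Consider either of the two starting pairs. Throughout, $I\subset U$ and $\|x^I\|_0\le k<\|x^U\|_0$. For the second pair this holds initially by Lemma \ref{lem:regular}, and step 9 preserves it because the new $I$ has at most $k$ elements. When round $r$ reaches step 9, write $y_r=x^I$, $U_r=U$ and $\{j_r\}=U\setminus I$. The sets $U_r$ decrease. Since $I$ only grows during the while loop,
\begin{equation}\label{desc}
f(y_{r+1})\le f\big(x^{\supp y_r\cup\{j_r\}}\big)\le f(y_r).
\end{equation}
For the first pair we likewise have $f(y_1)\le f(x^F)$.

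Assume that $f$ has a unique minimizer on $\Delta_M$ for every subset $M$ of the starting set $U$. As $y_r\ne x^{U_r}$, the point $y_r$ has a violator in $U_r$, and this can only be $j_r$. Thus the second inequality in (\ref{desc}) is strict. For $s>r$, the point $y_s$ lies in $\Delta_{U_r}$ and is better than every point of $\Delta_{U_r\setminus\{j_r\}}$, so it holds $j_r$. It does not hold $j_s$, so the $j_r$ are distinct. If round $k+1$ is reached, then $y_{k+1}$ holds $j_1,\dots,j_k$ and is returned.

The assumption holds for the first pair on a regular instance. It always holds for the second pair, by Lemma \ref{lem:regular}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:trial}}
\begin{proof}
Let $x_0,x_1,\dots$ be the portfolios that reach step 8. Let $G_t$ be the value of $G$ when $x_t$ is computed, and put $W_t=F\cup R\cup G_t$ and $V_t=V(x_t)\cap N$. Each $x_t$ holds fewer than $k$ assets, so it minimizes $f$ on $\Delta_{W_t}$ by Lemma \ref{lem:basic}(iii). In particular $V_t\cap W_t=\emptyset$. The sets $V_t$ are therefore disjoint from each other and from $R$.

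(i) For $s<t$, the set $W_t$ contains $W_s$ and the nonempty set $V_s$. Thus $f(x_t)<f(x_s)$, and $x_t$ holds an asset of $V_s$ by Lemma \ref{lem:basic}(i). Hence $t\le\|x_t\|_0\le k-1$. So step 8 is executed at most $k$ times, and step 6 at most once more.

(ii) The working sets grow within a trial. Since $k<\sqrt{|N|}$, each has size at most
\[
k+\big(6k\sqrt{|N|}+2k^2\big)+k\sqrt{|N|}\le10k\sqrt{|N|}.
\]

(iii) For $R'\subseteq N$, define
\[
G'_0=\emptyset,\qquad G'_{t+1}=G'_t\cup\big(V_{F\cup R'\cup G'_t}\cap N\big).
\]
Let $\Gamma(R')$ be the first $G'_t$ with more than $k\sqrt{|N|}$ elements, or $\emptyset$ if there is none. By Lemma \ref{lem:basic}(ii), this set depends on $R'$ alone. Divide the draws in step 4 into $2k^2$ blocks of $b=\lceil3\sqrt{|N|}/k\rceil$ draws. For a set $J$ of blocks, let $R_J$ be the set of indices drawn in them.

Suppose that the trial fails. By (i), the portfolios $x_t$ together hold at most $k^2$ assets. Hence there is a set $J$ of exactly $k^2$ blocks such that $R\cap\supp x_t\subseteq R_J$ for all $t$. Then
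\[
\supp x_t\subseteq F\cup R_J\cup G_t\subseteq W_t,
\]
so $x_t$ also minimizes $f$ on $\Delta_{F\cup R_J\cup G_t}$. By induction on $t$, the sequence $G'_t$ generated from $R'=R_J$ agrees with $G_t$ until the trial ends. Thus $\Gamma(R_J)$ is the final value of $G$. It has more than $k\sqrt{|N|}$ elements and is disjoint from $R$.

For a fixed $J$, the $k^2b$ draws outside $J$ are independent of $\Gamma(R_J)$. The probability that $\Gamma(R_J)$ is this large and that they all miss it is at most
\[
\big(1-k/\sqrt{|N|}\big)^{k^2b}\le\exp(-3k^2).
\]
There are at most $4^{k^2}$ choices of $J$, and $4\exp(-3)<1/5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
(i) We show by induction on $h$ that a call on $N$ stops with probability one and returns a local minimizer of (\ref{P}) restricted to $N$. Lemma \ref{lem:bis} covers step 2. Otherwise Lemma \ref{lem:trial} applies, and the expected number of trials is at most $5/4$. A portfolio returned in step 7 holds $k$ assets and is optimal on its support. A portfolio returned in step 8 minimizes $f$ on $\Delta_N$. Both are local minimizers by Lemma \ref{lem:basic}(iii).

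(ii) The bound $n^2$ is trivial, and it is at most $k^2n$ if $n\le k^2$. Let $n>k^2$. In one trial of the outermost call, all recursive calls stay inside the principal submatrix indexed by the last working set. This submatrix has at most $100k^2n$ entries. Step 8 reads at most $k$ columns on each of at most $k$ occasions. The expected total is at most $\frac54\cdot101k^2n\le127k^2n$.

(iii) There is an absolute constant $c$ such that Algorithm \ref{alg:bis} takes at most $(|W|L)^c$ operations, by Lemma \ref{lem:bis} and \cite{KTK}. Choose $h$ with $2^h\ge2c$.

By Lemma \ref{lem:trial}(ii) and induction, a call at recursion level $i$ has $|N|\le100k^2n^{1/2^i}$. Each call makes at most $\frac54(k+1)\le3k$ recursive calls in expectation. So level $i$ contains at most $(3k)^i$ calls in expectation.

Apart from its subroutine calls, a call takes $O(k^2|N|)$ expected operations. This is $O(k^2n)$ at level $0$ and $O(k^4\sqrt n)$ at deeper levels. Algorithm \ref{alg:bis} is applied only to sets of size at most $100k^2n^{1/2^h}$, at a cost of at most $(100k^2L)^c\sqrt n$ each. The expected total is $O(k^2n)+(kL)^{O(1)}\sqrt n$. The inequality $2\alpha\sqrt n\le\alpha^2+n$ gives the stated form. Every portfolio in step 8 is the exact solution of one convex subproblem, so all numbers have polynomial length.

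(iv) The point $x^*$ is an output of Algorithm \ref{alg:bis} on a set containing $F$, so Lemma \ref{lem:bis} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pd}}
\begin{proof}
The three squared linear forms in $f$ are independent, so $A\succ0$. Also $\rho\ge A_{33}+1=7$.

Write $y=(1-u-s,u,0)$ and let the next $x$-iterate be $(1-u'-s',u',s')$. Put $w=u-2s$ and $v=u+s/2$, so that $w=v-5s/2$, and define $w',v'$ likewise. The point $(u',s')$ minimizes
\[
(u'-2s')^2+s'^2-2s'+\rho\big[(u'+s'-u-s)^2+(u'-u)^2+s'^2\big].
\]
Its optimality conditions are equivalent to
\begin{equation}\label{dyn}
v'=v-\frac{w'}{2\rho},\qquad \Big(1+\frac{3\rho}2\Big)s'=1+\frac{\rho s}2+\frac{5w'}2 .
\end{equation}
Let $t=1/(1+\rho)$. We claim that the conditions
\[
w\ge0,\qquad s\ge t,\qquad v\le1/2
\]
are preserved. They hold at the start, where $u=2/5$ and $s=1/5$. If $w'<0$, then (\ref{dyn}) and $s\ge t$ give $v'>v$ and $s'<s$. Hence $w'>w\ge0$, a contradiction. So $w'\ge0$, and (\ref{dyn}) gives $v'\le v$ and $s'\ge t$.

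These conditions imply $0<s'\le1/5$, $u'\ge2s'$ and $1-u'-s'\ge2/5$. The $y$-step therefore removes the third coordinate, and the new $y$ has the same form with $(u',s')$ in place of $(u,s)$.

For fixed $\rho$, the sequence of values $v$ is nonincreasing and nonnegative. By (\ref{dyn}), $w\to0$ and then $s\to t$. The inner loop converges to $x=(1-3t,2t,t)$ and $y=(1-3t,2t,0)$. At this pair,
\[
q_{\zeta\rho}(x,y)=(1-t)^2+\zeta t(1-t)\le1+\zeta/4<4=f(e_3)\le\Upsilon,
\]
so $y$ is kept. The three conditions remain true when $\rho$ increases. The outer iterates therefore converge to $e_1$. However, $(1-\alpha,0,\alpha)$ is feasible and has value $1-2\alpha+5\alpha^2<f(e_1)$ for $0<\alpha<2/5$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}
\begin{proof}
(i) Let $Q$ be the sum of the squares of the following linear forms: the differences $s_{t+1}-s_t$ for $t\le d$, the differences $z_{j_t}-z_{a_t}$ for $t<d$, and the coordinates $z_i$ that belong to no hidden pair. Since $s_{d+1}=0$, every coordinate of $z$ is a signed sum of at most $2d$ of these forms. Thus $z_i^2\le2dQ$ for all $i$, and $Q$ is positive definite. By (\ref{hard}),
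\[
x^TAx=Q+\eta Z^2-2(\nu-1)\sum_{t<d}z_{j_t}z_{a_t}\ge(1-4d^2\eps^{d+1})Q\ge Q/2 .
\]

(ii) Let $x=x^U$. There is a multiplier $\kappa$ with $\frac12\nabla_if(x)\ge\kappa$ for all $i\in U$, with equality for the assets held. Put
\[
p_t=\kappa\eps^{-t}+r_t-r_{t-1}.
\]
In the variables $z$, the conditions read
\begin{align}
z_i-\nu z_{a_t}[\![i=j_t]\!]&\ge p_t &&(i\in U\cap H_t),\label{kktH}\\
z_a+\eta Z-\nu\textstyle\sum_{t<d}z_{j_t}[\![a=a_t]\!]&\ge\kappa\Lambda^{-a} &&(a\in U\cap P),\label{kktP}
\end{align}
again with equality for the assets held. The bracket term in (\ref{kktH}) is absent for $t=d$. We use $d\ge2$ and $\theta=7.5d^2\eps$ throughout.

\emph{Step 1: at most $d$ pool assets are held.} Suppose that two assets $a<b$ of $P$ are held and that neither is a partner. By (\ref{kktP}),
\[
\kappa\Lambda^{-a}=z_a+\eta Z\le2Z,\qquad \kappa\Lambda^{-b}>\eta Z>0 .
\]
Then $\Lambda^{b-a}<2/\eta=\Lambda$, which is impossible. So at most one pool asset is held besides the $d-1$ partners. If $U\subseteq P$ we are done. Otherwise let $\ell$ be the largest index with $U\cap H_\ell\ne\emptyset$.

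\emph{Step 2: the multiplier is small.} The budget constraint gives $0\le s_t\le\eps^t$, and hence $|r_t|\le\eps^t$. Applying (\ref{kktH}) to an asset of $U\cap H_\ell$ gives $p_\ell\le\eps^\ell$. Therefore $\kappa\eps^{-\ell}\le2\eps^\ell+\eps^{\ell-1}\le2\eps^{\ell-1}$. In particular,
\begin{equation}\label{kup}
\kappa\le1,\qquad \kappa\eps^{-t}\le2\eps^\ell\quad(t<\ell).
\end{equation}
By (\ref{kktP}) for the assets held, and trivially for the others,
\begin{equation}\label{pool}
z_{a_t}\le\nu z_{j_t}+\eta/2,\qquad z_a\le\eta/2\quad\text{if $a\in P$ is not a partner.}
\end{equation}
With Step 1, this gives $Z\le\nu\eps+d\eta/2\le1$. The pool thus receives at most $1/\Lambda<1/2$ of the budget.

If an asset of $H_t$ is held, then equality in (\ref{kktH}) together with (\ref{pool}) gives
\begin{equation}\label{active}
p_t\ge-(\nu^2-1)-\nu\eta/2\ge-\eps^d\ge-\eps^\ell .
\end{equation}
For $t<\ell$, it follows from (\ref{kup}) that $r_t\ge r_{t-1}-3\eps^\ell$ in this case. If no asset of $H_t$ is held, then $r_t\ge\theta\eps^t>0$. Induction yields
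\begin{equation}\label{rlow}
r_t\ge-3d\eps^\ell\qquad(0\le t<\ell).
\end{equation}
Hence $s_t\le\theta\eps^t+(1+3d)\eps^{t+1}\le2\theta\eps^t$ for $t<\ell$. These groups receive less than $2\theta d=1/2$ of the budget, so an asset of $H_\ell$ must be held. Now (\ref{active}) and (\ref{rlow}) give
\[
\kappa\eps^{-\ell}=p_\ell-r_\ell+r_{\ell-1}\ge-(2+3d)\eps^\ell .
\]
Combining this with (\ref{kup}), we obtain
\begin{equation}\label{small}
|\kappa|\le1,\qquad |p_t-r_t+r_{t-1}|\le2\eps^\ell\quad(1\le t<\ell).
\end{equation}

\emph{Step 3: the initial groups with complete pairs.} Let $m$ be the smallest $t<\ell$ with $\{j_t,a_t\}\not\subseteq U$, and let $m=\ell$ if there is none. For $t<m$, inequality (\ref{kktP}) at $a_t$ and then (\ref{kktH}) at $j_t$ give
\begin{equation}\label{solved}
z_{a_t}\ge\nu z_{j_t}-3\eta/2,\qquad p_t\le-2\eps^{d+1}z_{j_t}+2\eta .
\end{equation}
In particular $p_t\le2\eta\le\eps^\ell$. By (\ref{small}) and induction, $r_t\le3d\eps^\ell\le3d\eps^{t+1}$. Therefore
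\[
s_t\ge\theta\eps^t-3d\eps^{t+1}\ge2\eps^{t+1}\ge2\eps^d .
\]
Any held asset $i\in H_t\setminus\{j_t\}$ has $z_i=p_t\le2\eta$, so $z_{j_t}\ge2\eps^d-2d\eta\ge\eps^d$. Substituting in (\ref{solved}) gives
\[
p_t\le-2\eps^{2d+1}+2\eps^{3d}<0 .
\]
Thus $j_t$ is the only asset of $H_t$ held.

\emph{Step 4: the groups strictly between $m$ and $\ell$ are empty.} Suppose that $m<\ell$. Every held asset of $H_m$ has $z_i=p_m$, because $j_m\in U$ implies $z_{a_m}=0$. By (\ref{rlow}) and (\ref{small}), $p_m\le r_m+4d\eps^{m+1}$. If $r_m<4\eps^{m+1}$, then $s_m\le d\max\{p_m,0\}\le6d^2\eps^{m+1}$. This gives
\[
r_m\ge\theta\eps^m-s_m\ge1.5d^2\eps^{m+1}>4\eps^{m+1},
\]
a contradiction. So $r_m\ge4\eps^{m+1}$.

Now let $m<t<\ell$ and suppose that $r_{t-1}\ge4\eps^t$. By (\ref{small}),
\[
p_t\le\eps^t-4\eps^t+2\eps^\ell<-\eps^\ell .
\]
By (\ref{active}), no asset of $H_t$ is held. Hence $r_t\ge\theta\eps^t\ge4\eps^{t+1}$, and the induction continues.

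Altogether, $x$ holds at most $d$ assets in the pool, at most $d-1$ in the groups before $H_m$, and at most $2d$ in $H_m\cup H_\ell$. This proves (ii).

(iii) For $U=[n]$ we have $m=\ell=d$, so Step 3 applies to every $t<d$. It also gives $z_{a_t}\ge\eps^d-3\eta/2>\eta$. All other pool assets have $z_a\le\eta/2$ by (\ref{pool}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
The entries of (\ref{hard}) have $O(nd\log d)$ bits, and its linear and diagonal terms do not depend on the hidden pairs. By Lemmas \ref{lem:basic}(iii) and \ref{lem:hard}, the only local minimizer of each member is $x^{[n]}$.

We use Yao's averaging argument \cite{Yao}. Choose a member uniformly at random. Let $q_t$ be the number of positions of $H_t\times P$ that the algorithm reads, identifying an entry with its transpose.

Fix $t<d$, and condition on the algorithm's random choices and on all hidden pairs other than the $t$-th. The $t$-th pair is then uniform on
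\[
d\,\big(n-d^2-(d-2)\big)\ge dn/4
\]
positions. Here we used $d^2\le n/2$ and $d-2\le d^2/2$. By Lemma \ref{lem:hard}(iii), different positions give different local minimizers.

Put $q=\lfloor dn/16\rfloor$. Consider the reference run in which every entry of $H_t\times P$ is answered by zero, and take the first $q$ positions of this block that it reads, or all of them if there are fewer. Suppose that the hidden pair is not among these positions and that $q_t\le q$. Then the actual run coincides with the reference run, whose output is correct for at most one position. Since $dn\ge16$,
\[
\Pr(\text{the output is correct and }q_t\le q)\le\frac{q+1}{dn/4}\le\frac14+\frac4{dn}\le\frac12 .
\]
Remove the conditioning. The output is correct with probability at least $2/3$, so $\Pr(q_t>q)\ge1/6$ and $\mathbb E\,q_t\ge dn/96$.

The $d-1$ blocks are disjoint. The expected number of entries read is therefore at least $d(d-1)n/96\ge d^2n/192$ on average over the family, and hence on some member. Finally, $d\ge\min\{k,\sqrt n\}/8$ and $64\cdot192<2^{14}$.
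\end{proof}

\end{document}
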